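\documentclass[11pt]{article}
\usepackage[scale=0.75]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Cinf}{\widehat{\mathbb{C}}}
\newcommand{\G}{\boldsymbol{\Gamma}}
\newcommand{\wt}{\widetilde}

\title{On uniqueness of rank-one auto-correlation factorizations:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Usevich, Flamant, Clausel and Brie proved that a nonzero rank-one
auto-correlation matrix polynomial has a unique factorization, up to a
unimodular constant, exactly when the greatest common divisor (GCD) of its
entries has no root off the unit circle. This note gives a short,
self-contained proof. One column of the matrix shows that any two factors
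differ by a scalar rational function, and the matrix vanishes at every finite
zero or pole of that function. No GCD is computed, and there is no reduction to
the coprime or the scalar case. Counting multiplicities in the same argument
recovers the list of all factorizations.
\end{abstract}

\noindent\emph{Keywords:} matrix polynomial, auto-correlation, uniqueness,
all-pass function, phase retrieval

\section{Introduction}

Let $X(z)=[X_1(z)\ \cdots\ X_K(z)]^\top=\sum_{n=0}^{N-1}\mathbf{x}[n]z^n$ be a
nonzero vector of complex polynomials of degree at most $N-1$. Its
auto-correlation matrix polynomial is
\begin{equation}\label{eq:paf}
\G(z)=X(z)\wt X(z)^\top,
\qquad\text{where}\quad
\wt X(z):=\sum_{n=0}^{N-1}\overline{\mathbf{x}[N-1-n]}\,z^n .
\end{equation}
A \emph{factor} of $\G$ is any polynomial vector $Y$ of degree at most $N-1$
with $Y\wt Y^\top=\G$. The vectors $\beta X$, with $\beta$ on the unit circle
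$\T$, are always factors. If there are no others, the factorization is
\emph{essentially unique}. Since the coefficients of $\G$ are the auto- and
cross-correlations of $K$ signals of length $N$, essential uniqueness says that
these data determine the signals up to a common phase. This property is needed
in phase retrieval and blind channel estimation \cite{FUCB,JH}.

The subject of this note is the following result of Usevich, Flamant, Clausel
and Brie.

\begin{theorem}[{\cite[Theorem 1]{UFCB}}]\label{thm:main}
Let $X\neq0$, and let $H$ be the GCD of the entries of $\G$. The factorization
\eqref{eq:paf} is essentially unique if and only if $H$ has no root off $\T$.
\end{theorem}

Our contribution is a simpler proof. The roots of $H$ are the points where the
whole matrix $\G$ vanishes, so it is enough to evaluate $\G$ at points. Two
factors are related by $Y=uX$, with $u$ rational and $|u|=1$ on $\T$. If $u$ is
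not constant, it has a zero or a pole off $\T$. There $Y$ or $X$ vanishes, and
hence so does $\G$.

\medskip
\emph{Related work.}
The proof in \cite{UFCB} extends the treatment of $K=2$ in \cite{FUCB} and has
four stages. It establishes $H=Q\wt Q$ for $Q=\gcd\{X_k\}$ (Lemma~17), solves
the coprime case by a normalized reconstruction formula (Proposition~19),
reduces the general case to the scalar equation $S\wt S=H$ (Lemma~22), and
analyzes that equation through root multiplicities (Lemma~24). Our proof of
Theorem~\ref{thm:main} neither uses nor reproves any of these. Earlier
uniqueness results for two polynomials, under coprimeness assumptions, appear
in \cite{Raz,JH}.

The two ideas that we do use are classical. Comparing spectral factors through
their all-pass quotient goes back at least to Youla \cite{Youla}. The closest
argument known to us is the proof by Ephremidze and Lagvilava
\cite[Theorem 1 and Lemma 1]{EL} that the minimum-phase factor is unique, in
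any rank. It could also be applied to obtain the ``if'' part of
Theorem~\ref{thm:main}. They construct the quotient with a left inverse, verify
that it is paraunitary, and show that it is constant through its Fourier
coefficients. Here the quotient is read off one column of $\G$. Moreover, the
hypothesis holds on both sides of $\T$, so constancy follows from the
fundamental theorem of algebra alone. The second idea, reflecting a root in
$\T$, is due to Fej\'er \cite{Fejer}; see \cite{BP} for scalar phase retrieval
and \cite{ESS} for full-rank matrices. We use it for the ``only if'' part, as
\cite{UFCB} does.

\medskip
\emph{Caveat.}
In \cite{UFCB} the GCD may have a root at infinity. We keep this convention,
and the proof shows that Theorem~\ref{thm:main} also holds for the ordinary
GCD. The assumption $X\ne0$ is that of \cite[Theorem 25]{UFCB}; the only factor
of the zero matrix is $0$.

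\medskip
\emph{Organization of the paper.}
Section~\ref{sec:background} fixes the notation. Section~\ref{sec:unique}
proves Theorem~\ref{thm:main}, in the extended form of
\cite[Theorem 25]{UFCB}. Section~\ref{sec:enum}, which that proof does not
need, lists all the factors.

\section{Background: roots and conjugate reversal}\label{sec:background}

Put $\Cinf=\C\cup\{\infty\}$ and $\alpha^\#=1/\overline\alpha$, with
$0^\#=\infty$ and $\infty^\#=0$. The fixed points of this reflection are the
points of $\T$.

Each polynomial $F$ (scalar, vector or matrix) comes with a degree bound $D$,
which is $N-1$ for factors and their reversals and $2N-2$ for $\G$. We write
$F(\infty)$ for the coefficient of $z^D$, and call $\alpha\in\Cinf$ a
\emph{root} of $F$ if $F(\alpha)=0$. A root of a vector or a matrix is thus a
common root of its entries. The roots of a GCD are the common roots of its
arguments (at $\infty$ this is the convention of \cite{UFCB}). Hence
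\begin{equation}\label{eq:H}
\alpha\text{ is a root of }H\iff\G(\alpha)=0
\qquad(\alpha\in\Cinf).
\end{equation}
Nothing else about $H$ is used in Section~\ref{sec:unique}.

By \eqref{eq:paf}, we have $\wt X(z)=z^{N-1}\overline{X(z^\#)}$ for
$z\neq0,\infty$, while $\wt X(0)=\overline{X(\infty)}$ and
$\wt X(\infty)=\overline{X(0)}$. So every polynomial vector $X$ of degree at
most $N-1$ satisfies
\begin{align}
\wt X(\alpha)=0&\iff X(\alpha^\#)=0 &&(\alpha\in\Cinf),\label{eq:reflect}\\
X(z)\wt X(z)^\top&=z^{N-1}X(z)X(z)^* &&(z\in\T),\label{eq:circle}
\end{align}
where ${}^*$ is the conjugate transpose.

\section{Uniqueness of factorizations}\label{sec:unique}

\subsection{Key lemma: the quotient of two factors}

A scalar rational function $u$ is \emph{all-pass} if $|u|=1$ on $\T$. It
suffices to check this at all but finitely many points of $\T$: boundedness
then excludes poles on $\T$, and continuity gives the remaining points.

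\begin{lemma}\label{lem:key}
Let $X\ne0$. A polynomial vector $Y$ of degree at most $N-1$ is a factor of
$\G=X\wt X^\top$ if and only if $Y=uX$ for an all-pass function $u$.
\end{lemma}

\begin{proof}
Since $X\neq0$, some column of $\G$, say the $j$-th, is nonzero. If $Y$ is a
factor, this column equals both $\wt X_jX$ and $\wt Y_jY$. Hence $\wt Y_j\ne0$,
and $Y=uX$ with $u=\wt X_j/\wt Y_j$.

Now let $Y=uX$ with $u$ any rational function. By \eqref{eq:circle},
\[
Y\wt Y^\top=|u|^2\,\G\qquad\text{on $\T$, away from the poles of $u$.}
\]
The matrix $\G$ has finitely many roots, and polynomials that agree at
infinitely many points are equal. So $Y\wt Y^\top=\G$ exactly when $u$ is
all-pass.
\end{proof}

\subsection{The uniqueness criterion}

Theorem~\ref{thm:main} is the equivalence of statements 1 and 3 below.
Statements 1, 2 and 4 are those of \cite[Theorem 25]{UFCB}.

\begin{theorem}\label{thm:full}
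For $X\neq0$, the following statements are equivalent:
\begin{enumerate}
\item the factorization \eqref{eq:paf} is essentially unique;
\item $X$ has no root in $\Cinf\setminus\T$;
\item $H$ has no root in $\Cinf\setminus\T$;
\item $H$ has no root in $\C\setminus\T$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication $3\Rightarrow4$ is trivial, and three more close the cycle.
\begin{itemize}
\item $\boxed{4\Rightarrow1}$
Let $Y$ be a factor, and write $Y=uX$ with $u$ all-pass
(Lemma~\ref{lem:key}). If $u$ is not constant, it has a zero or a pole
$\alpha\in\C$, and $\alpha\notin\T$ because $|u|=1$ on $\T$. At a zero,
$Y=uX$ vanishes. At a pole, $X=u^{-1}Y$ vanishes. In both cases
$\G=X\wt X^\top=Y\wt Y^\top$ vanishes at $\alpha$, which contradicts 4 by
\eqref{eq:H}. So $u$ is a constant of modulus one.

\item $\boxed{1\Rightarrow2}$
Suppose that $X(\alpha)=0$ with $\alpha\in\Cinf\setminus\T$, and put
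\begin{equation}\label{eq:flip}
u_\alpha(z)=\frac{1-\overline\alpha z}{z-\alpha}\quad(\alpha\neq\infty),
\qquad u_\infty(z)=z .
\end{equation}
Since $X(\alpha)=0$, the vector $u_\alpha X$ is a polynomial of degree at most
$N-1$. The function $u_\alpha$ is all-pass, because
$|1-\overline\alpha z|=|\overline z-\overline\alpha|$ on $\T$, and it is not
constant, because $\alpha\notin\T$. By Lemma~\ref{lem:key}, $u_\alpha X$ is a
factor, and it is not a constant multiple of $X$.

\item $\boxed{2\Rightarrow3}$
Let $\alpha\in\Cinf\setminus\T$. Then $\alpha^\#\notin\T$ too, so $X(\alpha)$
and $\wt X(\alpha)$ are nonzero by 2 and \eqref{eq:reflect}. Hence
$\G(\alpha)=X(\alpha)\wt X(\alpha)^\top\neq0$, and \eqref{eq:H} applies.
\qedhere
\end{itemize}
\end{proof}

\begin{example}\label{ex:small}
Take $K=2$, $N=3$ and $X=(z-a)[1\ \ z]^\top$ with $a\in\C$. Then
\[
\G(z)=(z-a)(1-\overline az)\begin{bmatrix}z&1\\ z^2&z\end{bmatrix},
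\]
whose roots are $a$ and $a^\#$. For $|a|=1$ the factorization is essentially
unique, although $X_1$ and $X_2$ are not coprime. For $|a|\neq1$ there is a
second factor, $u_aX=(1-\overline az)[1\ \ z]^\top$.
\end{example}

\section{Enumerating the factors}\label{sec:enum}

Counting multiplicities in the preceding proof gives the description of all
solutions found in \cite[Theorem 29 and Corollary 31]{UFCB}.

For a nonzero polynomial $F$ with degree bound $D$ and for $\alpha\in\C$, let
$m_\alpha(F)$ be the least order of vanishing at $\alpha$ among the entries of
$F$. Put $m_\infty(F)=D-\deg F$. Then $m_\alpha(\G)$ is the multiplicity of
$\alpha$ as a root of $H$.

Every factor $Y$ satisfies $m_\alpha(\wt Y)=m_{\alpha^\#}(Y)$. For
$\alpha\in\{0,\infty\}$ this holds because the coefficients are reversed. For
other $\alpha$ it follows from $|\wt Y_k(z)|=|z|^{N-1}|Y_k(z^\#)|$ and
$|z^\#-\alpha^\#|=|z-\alpha|/|z\alpha|$. Minimizing the order of
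$\Gamma_{ij}=Y_i\wt Y_j$ over $i$ and $j$ therefore gives
\begin{equation}\label{eq:mult}
m_\alpha(Y)+m_{\alpha^\#}(Y)=m_\alpha(\G)\qquad(\alpha\in\Cinf).
\end{equation}

\begin{theorem}\label{thm:enum}
Let $X\ne0$. Let $\delta_1,\dots,\delta_P$ be the distinct roots of $H$ in the
open unit disk, with multiplicities $\mu_1,\dots,\mu_P$, and put
$k_i=m_{\delta_i}(X)$. The factors of $\G$ are exactly the vectors
\begin{equation}\label{eq:all}
Y=\beta\prod_{i=1}^{P}u_{\delta_i}^{\,k_i-\ell_i}\;X,
\qquad \beta\in\T,\quad \ell_i\in\{0,\dots,\mu_i\}.
\end{equation}
Up to unimodular constants, there are exactly $\prod_{i=1}^P(\mu_i+1)$ of them.
\end{theorem}

\begin{proof}
Attach to each factor $Y$ the tuple with entries $\ell_i=m_{\delta_i}(Y)$. By
\eqref{eq:mult}, $0\le\ell_i\le\mu_i$.

\emph{The tuple determines the factor up to a unimodular constant.}
By \eqref{eq:mult}, $m_\alpha(Y)$ equals $\mu_i-\ell_i$ at
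$\alpha=\delta_i^\#$, equals $m_\alpha(\G)/2$ on $\T$, and is zero wherever
$\G(\alpha)\ne0$. These cases and the points $\delta_i$ cover $\Cinf$, since
\eqref{eq:mult} shows that the roots of $\G$ are invariant under reflection.
So two factors $Y,Y'$ with the same tuple have the same multiplicities
everywhere. By Lemma~\ref{lem:key}, $Y'=uY$ with $u$ all-pass. The order of $u$
at each $\alpha\in\C$ is $m_\alpha(Y')-m_\alpha(Y)=0$, so $u$ is constant.

\emph{Every tuple occurs.}
If $\alpha\notin\T$ is a root of a factor $Y$, then $u_\alpha Y$ is a factor,
as in the proof of $1\Rightarrow2$. Passing from $Y$ to $u_\alpha Y$ lowers
$m_\alpha$ by one, raises $m_{\alpha^\#}$ by one, and changes no other
multiplicity. If $\ell_i>0$, taking $\alpha=\delta_i$ lowers $\ell_i$ by one.
If $\ell_i<\mu_i$, then $\delta_i^\#$ is a root of $Y$ by \eqref{eq:mult}, and
taking $\alpha=\delta_i^\#$ raises $\ell_i$ by one. Thus every tuple is reached
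from $(k_1,\dots,k_P)$. The resulting factor has the form \eqref{eq:all},
because $u_\delta u_{\delta^\#}$ is a unimodular constant: it equals
$\overline\delta/\delta$ for $0<|\delta|<1$, and $1$ for $\delta=0$.
\end{proof}

\begin{remark}[Computing the factors from $\G$]
Divide a nonzero column of $\G$ by the ordinary GCD of its entries, and call
the result $R$. This vector has no root in $\C$, and every factor is $Y=SR$
with $S$ rational. The order of $S$ at $\alpha\in\C$ is therefore
$m_\alpha(Y)$, so that
\[
Y(z)=\lambda\prod_{i=1}^{P}(z-\delta_i)^{\ell_i}
(1-\overline{\delta_i}z)^{\mu_i-\ell_i}
\prod_{\varepsilon\in\T}(z-\varepsilon)^{m_\varepsilon(\G)/2}\;R(z)
\]
for a constant $\lambda$. By \eqref{eq:circle}, $|\lambda|$ is fixed by
$\|Y(z)\|_2^2=|\operatorname{tr}\G(z)|$ at any one point $z\in\T$ with
$\G(z)\ne0$. Up to normalization, this is the formula of
\cite[Theorem 29]{UFCB}. For $P=0$ it gives the essentially unique factor
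explicitly.
\end{remark}

\end{document}
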